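# A Short Proof of the 1/2 Guarantee for Distributed Online Monotone Submodular Maximization with a Corrected Exchange Rule

Claude

*Autonomous unpublished manuscript*

***Abstract*—Clark, Alomair, Bushnell, and Poovendran considered $n$ asynchronous nodes that select at most $k$ of their number while observing only the utility of the selected set. Their main theorem states that, for bounded monotone submodular objectives, their algorithm DCO obtains half the utility of the best fixed set, up to an expected loss of $O(k\sqrt T)$ over a horizon $T$. We show that this statement is false for DCO in both parameter regimes on which its proof relies. We then prove the same guarantee for a simpler exchange rule, in the same network model and with constant storage per node. The objectives are fixed in advance and, as in the original analysis, the loss includes a term that depends on $n$ and $k$ but not on $T$. The proof consists of three elementary lemmas and uses no bandit regret theorem or hitting-time estimate.**

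## I. Introduction

Sensor scheduling, caching, and leader selection all require a network to choose a small set of its own nodes. The value of that set is often submodular, varies over time, and is observed only while the set is in use. For this setting, Clark et al. [1] proposed Distributed-Constrained-Optimization (DCO), in which each node uses a bandit algorithm to decide when to enter or leave the selected set $S_t$. Their main result [1, Theorem 2] asserts that, for bounded monotone submodular objectives $f_t$ and every set $C$ with $|C|\le k$,

$$\mathbf E\int_0^T f_t(S_t)\,dt+O(k\sqrt T)\ \ge\ \frac12\int_0^T f_t(C)\,dt. \tag{1}$$

The bound is asymptotic in $T$: the proof of [1, Lemma 2] absorbs an additive term depending on $n$ and $k$.

In this paper, we seek a simple proof of (1). We do not prove it for DCO itself. With the standard tuning of its bandit subroutine, DCO violates (1) on two nodes, and with a fixed exploration rate it suffers linear loss on large networks (Proposition 1).

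We therefore change the exchange rule, and keep the model, the class of objectives, the factor $1/2$, and the order of the loss. Under the new rule, each node asks for a place in the set at a rate that tracks its utility-weighted share of the set in the past.

The analysis rests on two observations. First, differentiating the logarithm of this rate gives a regret inequality on every sample path. Second, the classical exchange argument yields the ratio $k/(2k-1)$, and its excess over $1/2$ pays for all errors caused by exploration and asynchrony. We do not consider the unconstrained result [1, Theorem 1], whose proof is omitted there.

Section II discusses related work. Section III gives the model and describes the failure of DCO. Section IV presents the new algorithm and its guarantee. Section V compares the two approaches, and Section VI concludes. The proof of the guarantee is in Appendix A and is independent of the counterexamples in Appendix B.

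## II. Related Work

The ratio $k/(2k-1)$ for the offline exchange heuristic is due to Nemhauser, Wolsey, and Fisher [2]. Our Lemma 3 is their argument, written for tuples. Blum et al. [3] showed that equilibrium guarantees of this kind extend to no-regret play. The network model, the division of $S_t$ into slots, and the plan of proving local optimality against a random exchange all come from [1].

Online greedy selection was introduced in [4] and distributed in [5], assuming synchronization and access to marginal gains. Recent work [6] treats delays and bounded clock mismatch for agents that each choose from their own action set and evaluate marginal gains.

Drawing $k$ elements with replacement from one learned distribution appears in [7], [8], [9]. The closest of these is by Nikolaou and Terzi [9], who obtain the better ratio $1-1/e$ with regret $O(k\sqrt{nT\log(n/k)})$ for a centralized learner in discrete rounds. The importance-weighted utility in our Lemmas 1 and 2 is the type of estimator used in [7], [9], and [9] also spends a finite-$k$ excess in the approximation ratio on exploration. These algorithms redraw the whole set in each round from centrally normalized weights. Here the slots change asynchronously and the weights are never communicated.

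Our weight update is a continuous-time form of linear reward–inaction learning [10], [11], with an exploration floor. Adversarial regret bounds for related linear updates are given in [12], [13]. The disappearance of second-order regret terms in continuous time is also known [14]. Our contribution is to combine these ideas into an elementary proof for the model of [1], and to give the counterexamples.

## III. Network Model and Background

### A. Network Model

We use the model of [1]. The node set is $V=\{1,\ldots,n\}$, and $1\le k\le n$. Nodes have independent Poisson clocks of rate 1. Each node observes $f_t(S_t)$, but does not know $n$, the set $S_t$, or any other value of $f_t$. A node can send a request to a uniformly random member of $S_t$. As in the analysis of [1], messages and exchanges take no time.

The functions $f_t:2^V\to[0,K]$ are fixed in advance and measurable in $t$, and the bound $K$ is known. Each $f_t$ is monotone and submodular, that is,

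$$f_t(A\cup\{u\})-f_t(A)\ \ge\ f_t(B\cup\{u\})-f_t(B)\ \ge\ 0$$

for all $A\subseteq B\subseteq V$ and $u\in V$. The constraint is $|S_t|\le k$ at all times.

### B. Background on DCO

In DCO, a node outside $S_t$ makes a decision at each tick of its clock, and a member makes one at each request it receives. A decision is an action drawn from $\{join,stay\}\times\{accept,refuse\}$. An outsider that draws *join* sends a request to a random member, and replaces that member if the member draws *accept*.

Each node draws action $\alpha$ with probability $P_\alpha=(1-\gamma)w_\alpha/\sum_{\alpha'}w_{\alpha'}+\gamma/4$, starting from equal weights. The gain $\ell$ of a decision is the integral of $f_t(S_t)$ until that node's next decision. At that time, every weight is updated by

$$\ln w_\alpha\ \leftarrow\ \ln w_\alpha+\eta\,\frac{\ell\,\mathbf 1\{\alpha\text{ was drawn}\}+\beta}{P_\alpha}. \tag{2}$$

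The regret bound quoted in [1] from [15, Theorem 6.10] takes $\beta,\gamma,\eta$ of order $T^{-1/2}$. The proof of [1, Lemma 2] instead treats $\gamma$ as a positive constant. The next result covers both choices. Part (a) also allows $\gamma=0$, which corresponds to the pseudocode printed in [1].

*Proposition 1:* Let $k=K=1$.

(a) Suppose $n=2$, $\eta=\Theta(T^{-1/2})$, and $\beta,\gamma\to0$ as $T\to\infty$. For every $M$ and all sufficiently large $T$, there are monotone modular objectives for which DCO satisfies

$$\mathbf E\int_0^T f_t(S_t)\,dt+M\sqrt T\ <\ \frac12\int_0^T f_t(\{1\})\,dt.$$

(b) Suppose $\gamma>0$ is fixed and $n\ge1+16/\gamma^2$. For $f_t(S)=\mathbf 1\{1\in S\}$ and any $\beta,\eta$, the expected utility of DCO is at most $(T+1)/4$, while the optimum is $T$.

The proof of [1, Lemma 1] uses a regret bound to compare DCO with the trajectory on which a node always plays $(join,refuse)$. That bound only compares individual decisions along the trajectory that actually occurred. The comparison needed is a bound on *policy regret*, which ordinary regret does not imply [16].

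## IV. Proposed Online Algorithm for Distributed Constrained Submodular Maximization

We first describe the algorithm, denoted **Distributed-Slot-Exchange (DSE)**, and then analyze its optimality gap.

There are $k$ slots, initially assigned to nodes in any way. A node may hold more than one. Let $X_t^m$ be the holder of slot $m$, let $X_t=(X_t^1,\ldots,X_t^k)$, and let $S_t$ be the set of holders, so that $|S_t|\le k$. The *share* of node $u$ is

$$\nu_u(t)=\frac1k\sum_{m=1}^k\mathbf 1\{X_t^m=u\}.$$

Given $\epsilon\in(0,1]$, node $u$ maintains a weight $p_u$ defined by

$$p_u(0)=\nu_u(0)+\epsilon,\qquad \frac{dp_u}{dt}=\frac{\epsilon^3}{K}\,f_t(S_t)\,(\nu_u+\epsilon-p_u). \tag{3}$$

**Algorithm 1 (DSE):** Algorithm for node $u$

```
Input: Poisson clock with rate 1, bound K, parameter ε
Maintain p_u according to (3)
At each clock tick, with probability p_u/2, claim a slot:
    repeat
        send a request to a uniformly random v in S_t
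        v accepts with probability ν_v
    until a request is accepted
    v passes a uniformly random one of its slots to u
```

Members also make claims, and $v=u$ is allowed. Each request transfers any given slot with probability $1/(k|S_t|)$. A claim therefore takes a uniformly random slot, after $|S_t|$ requests on average. Since the shares sum to 1, equation (3) preserves the relations

$$\epsilon\le p_u\le1+\epsilon,\qquad \sum_{u\in V}p_u=\sigma\triangleq1+n\epsilon,\qquad \left|\frac{dp_u}{dt}\right|\le\epsilon^3. \tag{4}$$

The analysis is a chain of three inequalities, proved in Appendix A. The first bounds the importance-weighted utility of any node by the utility actually obtained.

*Lemma 1:* Let $R=K\epsilon^{-3}\ln(1+1/\epsilon)$. For every node $u$, bounded time interval $I$, and sample path of DSE,

$$\int_I f_t(S_t)\frac{\nu_u(t)}{p_u(t)}\,dt\ \le\ \int_I f_t(S_t)\,dt+R.$$

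The second relates the importance-weighted utility to the value of an exchange. For $x\in V^k$, write $f(x)$ for the value of the set of entries of $x$, and $x^{m\to u}$ for $x$ with its $m$-th entry replaced by $u$.

*Lemma 2:* If $\epsilon\le1/(12nk^2)$ and $t\ge1/\epsilon$, then for every node $u$ and slot $m$,

$$\mathbf E\,f_t(X_t^{m\to u})\ \le\ \Big(1+\frac1{k^2}\Big)\,\mathbf E\left[f_t(S_t)\frac{\mathbf 1\{X_t^m=u\}}{p_u(t)}\right].$$

The third compares exchanges with a fixed set.

*Lemma 3:* If $f$ is nonnegative, monotone, and submodular, $x\in V^k$, and $|C|=k$, then

$$f(C)+\Big(k-2+\frac1k\Big)f(x)\ \le\ \sum_{u\in C}\frac1k\sum_{m=1}^k f(x^{m\to u}).$$

When the three are combined, the term $1/k$ in Lemma 3 cancels the error in Lemma 2 exactly.

*Theorem 1:* In the model of Section III-A, let $0<\epsilon\le1/(12nk^2)$. For every $T\ge0$ and every $C$ with $|C|\le k$, DSE satisfies

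$$\mathbf E\int_0^T f_t(S_t)\,dt+\frac{kK}{\epsilon^4}\ \ge\ \frac12\int_0^T f_t(C)\,dt.$$

Thus, if an upper bound on the network size is available, the loss can be made independent of $T$. Otherwise, choosing $\epsilon$ from the horizon alone gives (1).

*Corollary 1:* In the same model, let $T\ge1$, $\epsilon=T^{-1/8}$, and $T_0=(12nk^2)^8$. For every $C$ with $|C|\le k$, DSE satisfies

$$\mathbf E\int_0^T f_t(S_t)\,dt+kK\sqrt T+\frac{KT_0}{2}\,\mathbf 1\{T<T_0\}\ \ge\ \frac12\int_0^T f_t(C)\,dt.$$

The coefficient of $\sqrt T$ does not depend on $n$. The threshold $T_0$ is very large, since we chose the parameters to keep the proof short. The corollary establishes the asymptotic claim (1) and does not give a practical convergence time.

## V. Performance Evaluation and Comparison

DSE needs the same kind of feedback as DCO. On an interval where $\nu_u$ is constant and the accumulated utility is $\ell$, equation (3) multiplies $p_u-\nu_u-\epsilon$ by $e^{-\epsilon^3\ell/K}$. A node therefore stores only $p_u$, $\nu_u$, and $\ell$. Slots need no labels in an implementation, and the value $1/k$ can travel with each slot.

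Claims occur at total rate $\sigma/2$, which is less than 1 under the hypothesis of Theorem 1. Table I compares the algorithms under that hypothesis. In both columns, storage excludes the protocol for reaching a random member.

**TABLE I.** Comparison of the exchange algorithms

| Criterion | DCO [1] | DSE |
|---|---|---|
| Set size | $k$ | at most $k$ |
| Numbers stored per node | $O(1)$ | $O(1)$ |
| Expected requests per unit time, whole network | at most $n-k$ | at most $k$ |
| Guarantee (1) | fails as in Proposition 1 | Corollary 1 |

The analysis in [1] uses a bandit regret theorem, a comparison with a counterfactual trajectory, and a bound on the time for each node to reach each slot. Here these are replaced by one logarithmic derivative and one comparison with a product distribution. The submodular step is the same in substance.

## VI. Conclusions and Open Problem

For bounded monotone submodular objectives fixed in advance, the guarantee (1) is attainable in the model of [1] and has an elementary proof. The exchange rule must be changed, at least for the tunings of DCO covered by Proposition 1. We have not ruled out every other tuning. It remains open whether a rule with the same resources and an equally short analysis can match the ratio and finite-horizon regret of the centralized algorithm in [9].

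## Appendix A: Proof of the Guarantee

*Proof of Lemma 1:* By (3), for almost every $t$,

$$\frac K{\epsilon^3}\,\frac{d}{dt}\ln p_u\ \ge\ f_t(S_t)\Big(\frac{\nu_u}{p_u}-1\Big).$$

Integrate over $I$ and use $\epsilon\le p_u\le1+\epsilon$. ■

*Proof of Lemma 2:* Node $v$ claims each slot at rate $p_v/(2k)$, and $\sum_v p_v=\sigma$ is constant. We may therefore generate the process by giving the slots independent Poisson clocks of rate $\sigma/(2k)$. When the clock of a slot rings at time $\tau$, its new holder is drawn from $p(\tau)/\sigma$.

Condition throughout on the history up to $s=t-1/\epsilon$. Each slot clock is silent on $(s,t]$ with probability $\theta=e^{-\sigma/(2k\epsilon)}\le2k\epsilon$. Let $Y\in V^k$ have independent entries, where $Y^m$ is set to $X_s^m$ with probability $\theta$ and is otherwise drawn from $p(s)/\sigma$. This is the law that $X_t$ would have if the weights were frozen at time $s$.

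By (4), $|p_v(\tau)-p_v(s)|\le\epsilon^2\le\epsilon\,p_v(s)$ for all $v$ and $\tau\in[s,t]$. Hence, given the ring times and all earlier draws, the probabilities of each draw are within factors $1\pm\epsilon$ of their frozen values. The tuple $X_t$ is determined by the last draw for each slot that rang, and there are at most $k$ such draws. Conditioning successively on them and then averaging over the ring times gives

$$(1-\epsilon)^k\Pr(Y=x)\ \le\ \Pr(X_t=x)\ \le\ (1+\epsilon)^k\Pr(Y=x)\qquad(x\in V^k).$$

Using the lower bound, the independence of the entries of $Y$, and then the upper bound,

$$\begin{aligned}
\mathbf E\left[f_t(X_t)\frac{\mathbf 1\{X_t^m=u\}}{p_u(t)}\right]
&\ge\frac{(1-\epsilon)^k\Pr(Y^m=u)}{(1+\epsilon)\,p_u(s)}\ \mathbf E f_t(Y^{m\to u})\\
&\ge\frac{(1-\epsilon)^k(1-\theta)}{(1+\epsilon)^{k+1}\,\sigma}\ \mathbf E f_t(X_t^{m\to u}).
\end{aligned}$$

The last fraction is at least

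$$1-(4k+1+n)\epsilon\ \ge\ 1-6n\epsilon\ \ge\ 1-\frac1{2k^2}\ \ge\ \frac{k^2}{k^2+1}.$$

Averaging over the history completes the proof. ■

*Proof of Lemma 3:* Let $A_m=\{x_l:l\ne m\}$. Monotonicity and submodularity give

$$\sum_{u\in C}f(A_m\cup\{u\})\ \ge\ f(A_m\cup C)+(k-1)f(A_m)\ \ge\ f(C)+(k-1)f(A_m). \tag{5}$$

They also give $f(x)-f(A_m)\le f(\{x_1,\ldots,x_m\})-f(\{x_1,\ldots,x_{m-1}\})$. Summing over $m$ and using $f(\emptyset)\ge0$ yields $\sum_m f(A_m)\ge(k-1)f(x)$. Now average (5) over $m$, and note that $(k-1)^2/k=k-2+1/k$. ■

*Proof of Theorem 1:* By monotonicity, we may assume $|C|=k$. The claim is trivial if $T\le1/\epsilon$. Otherwise, let $I=[1/\epsilon,T]$ and $G=\mathbf E\int_I f_t(S_t)\,dt$. Lemmas 3, 2, and 1, in that order, give

$$\begin{aligned}
\int_I f_t(C)\,dt+\Big(k-2+\frac1k\Big)G
&\le\sum_{u\in C}\frac1k\sum_{m=1}^k\mathbf E\int_I f_t(X_t^{m\to u})\,dt\\
&\le\Big(1+\frac1{k^2}\Big)\sum_{u\in C}\mathbf E\int_I f_t(S_t)\frac{\nu_u}{p_u}\,dt\\
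&\le\Big(k+\frac1k\Big)(G+R).
\end{aligned}$$

Thus $\frac12\int_I f_t(C)\,dt\le G+kR$. Restoring the interval $[0,1/\epsilon]$ adds at most $K/(2\epsilon)$. Since $\ln(1+1/\epsilon)\le1/(2\epsilon)$ for $\epsilon\le1/12$, we have $kR+K/(2\epsilon)\le kK/\epsilon^4$. ■

*Proof of Corollary 1:* If $T\ge T_0$, apply Theorem 1. Otherwise, the right-hand side is at most $KT_0/2$. ■

## Appendix B: Counterexamples for DCO

*Proof of Proposition 1(a):* Fix a large constant $L$ and rescale time by $s=\eta t$. Define

$$f_t(S)=\begin{cases}\mathbf 1\{2\in S\},&0\le s<L,\\ \mathbf 1\{1\in S\},&L\le s<7L/2,\\ 0,&s\ge 7L/2.\end{cases}$$

For large $T$, both nonzero phases fit within the horizon, and $\{1\}$ earns $5L/(2\eta)$. We show that DCO earns at most $(L+1+o(1))/\eta$ in expectation. Its shortfall from half the utility of $\{1\}$ is then at least $(L/4-1-o(1))/\eta$, which exceeds $M\sqrt T$ when $L$ is large enough.

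*Limit equations.* We use the standard differential-equation method of stochastic approximation. Let $q_i$ and $a_i$ be the probabilities that node $i$ draws *join* and *accept*. Write $\chi_i=\mathbf 1\{S_t=\{i\}\}$, $\phi_i=f_t(\{i\})$, and $j=3-i$. Call the interval between two consecutive decisions of a node a *round*.

Fix a small $c>0$, and freeze all weights just before the first update that would make some $P_\alpha<c$. In this modified process, each node makes decisions at a rate between $2c$ and 1. Round lengths therefore have uniformly exponential tails, and the two phases contain $O(1/\eta)$ rounds in expectation. Except with probability smaller than any power of $\eta$, all these rounds have length at most $\ln^2(1/\eta)$ and contain at most $\ln^3(1/\eta)$ ticks. By (2), the action probabilities then change by $o(1)$ within each round.

When $S_t=\{i\}$, the conditional expected gains are consequently as follows. The errors, including those at phase boundaries, have expected sum $o(1/\eta)$.

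| Decision | The round ends at | Expected gain |
|---|---|---|
| $i$ accepts | the next tick of $i$ | $\phi_j$ |
| $i$ refuses | the next request from $j$ | $\phi_i/q_j$ |
| $j$ stays | the next tick of $j$ | $\phi_i$ |
| $j$ joins | the next request from $i$ if accepted, otherwise the next tick of $j$ | $a_i\phi_j/q_i+(1-a_i)\phi_i$ |

The increment of $\ln w_\alpha$ in (2) has conditional mean equal to $\eta$ times the expected gain of $\alpha$, plus $O(\eta\beta)$. Its conditional variance is $O(\eta^2)$. By Doob's inequality, replacing the increments by $\eta$ times the table entries causes a total error that is uniformly $o(1)$ in probability.

Each table entry depends on only one coordinate of the action. Up to $o(1)$, each node's action distribution is thus a product of its two marginals, whose log-odds accumulate the differences between the corresponding entries.

The member decides at rate $q_j+o(1)$, the outsider decides at rate 1, and exchanges occur at rate $q_ja_i+o(1)$. Replacing these counts, scaled by $\eta$, by their compensators again causes martingale errors of variance $O(\eta)$. With $\operatorname{logit}z=\ln\frac z{1-z}$, we obtain

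$$(\operatorname{logit}a_i)'=\chi_i\,(q_j\phi_j-\phi_i),\qquad(\operatorname{logit}q_j)'=\chi_i\,a_i\Big(\frac{\phi_j}{q_i}-\phi_i\Big), \tag{6}$$

$$\chi_1q_2a_1=\chi_2q_1a_2. \tag{7}$$

These hold after integration in $s$, up to the freezing time, with errors uniformly $o(1)$ in probability. Equation (7) expresses that the numbers of exchanges in the two directions differ by at most one.

The occupation times and the integrals in (6) are uniformly Lipschitz, so the processes are tight. Every subsequential limit satisfies (6) and (7) almost everywhere up to its freezing time. In the limit, $\chi_1,\chi_2\ge0$ are occupation densities with sum 1, and all $q_i,a_i$ start at $1/2$.

On $[0,7L/2]$, equation (6) gives $|\operatorname{logit}a_i|\le4L$ and $\operatorname{logit}q_i\ge-4L$, and hence $\operatorname{logit}q_i\le4L(1+e^{4L})$. All limiting action probabilities thus have a positive lower bound depending only on $L$. If $c$ is half that bound, freezing during the two phases has probability $o(1)$. Since the rescaled utility is bounded, it remains to show that every solution of (6) and (7) earns at most $L+1$.

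*First phase.* Here $(\phi_1,\phi_2)=(0,1)$, and the utility earned is $r(s)=\int_0^s\chi_2\le L$. By (6), we have $a_1,q_2\ge1/2$ and

$$\operatorname{logit}a_2=-r,\qquad \operatorname{logit}q_1=-\int_0^s\chi_2a_2=-\int_0^{r}\frac{dz}{1+e^z}.$$

The last integral increases to $\ln2$ as $r\to\infty$. In particular $q_1\le1/2$, so (7) gives $\chi_1\le2\chi_2a_2$. Hence $r(L)\ge L-2\ln2$. It follows that $\operatorname{logit}a_2(L)\le2-L$, and that $q_1(L)\to1/3$ as $L\to\infty$.

*Second phase.* Here $(\phi_1,\phi_2)=(1,0)$, and the utility earned is $b(s)=\int_L^s\chi_1$. As long as $b\le1$ and $q_1\le3/8$, equation (6) gives $a_1,q_2\ge1/(1+e)>1/4$ and

$$\operatorname{logit}a_2\ \le\ 2-L+\frac38\cdot\frac{5L}2\ =\ 2-\frac L{16}.$$

During that time, (7) gives $b'\le6a_2$, and (6) gives $(\operatorname{logit}q_1)'\le4a_2$. Both $b$ and $\operatorname{logit}q_1$ therefore increase by only $O(Le^{-L/16})$. For large $L$, neither $b=1$ nor $q_1=3/8$ is reached before the phase ends. The total utility is at most $L+1$. ■

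*Proof of Proposition 1(b):* Node 1 enters the set only at its own clock ticks, so the expected number of its stays in the set during $[0,T]$ is at most $T+1$. During a stay, each other node sends requests at rate at least $\gamma/2$, and each request is accepted with probability at least $\gamma/2$. Given the past, each stay thus has expected length at most $4/((n-1)\gamma^2)\le1/4$. The expected utility is at most $(T+1)/4$. ■
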